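# Allocating One Server among s Sites: The Exact Deterministic Ratio for Lookahead One

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the web server farm problem of Jayram, Kimbrel, Krauthgamer, Schieber and Sviridenko, a server earns the benefit of the site at which it stays, and loses a time step whenever it changes sites. For one server and lookahead one, they placed the deterministic competitive ratio between 2.598 and 2.618 for two sites, and stated that it tends to 4 as the number of sites grows.

We determine this ratio exactly for every number $s\ge2$ of sites, giving a lower bound and a matching algorithm. It equals $3\sqrt3/2$ for two sites, about 3.496 for three, and $4-\Theta(2^{-s})$ in general.

For randomized algorithms against an oblivious adversary, we show that the optimal ratio with one server, $s$ sites and lookahead $L$ is $1+(1-1/s)/L+O(L^{-3/2})$. The same holds for benefit task systems with at most $s$ states per time step.

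## 1. INTRODUCTION

A hosting provider can move a server from one customer's site to another, but the server earns nothing while it is being reloaded. With only a short forecast of demand, the provider must weigh a sure benefit now against a larger one that it may later abandon in turn. Jayram et al. [9] modeled this as the *web server farm problem* and generalized it to *benefit task systems*.

Two of the tight bounds in [9] concern a single server: the deterministic ratio 4 for lookahead one, and the randomized ratio $1+1/L$ for lookahead $L$. In both, the lower bound uses an unbounded number of sites. A farm, however, has a definite number $s$ of customers. We ask how far these two ratios can be improved once $s$ is fixed.

For two sites and lookahead one, [9] gives a deterministic lower bound of $3\sqrt3/2$ and an upper bound of $(3+\sqrt5)/2$. For three or more sites it gives no deterministic upper bound below 4, and no rate of convergence to 4.

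| Algorithm | Sites | Bounds from [9] | This paper |
|---|---|---|---|
| Deterministic, $L=1$ | 2 | 2.598 to 2.618 | $3\sqrt3/2\approx2.598$ |
| | 3 | 2.618 to 4 | $R_3\approx3.496$ |
| | 4 | 2.618 to 4 | $R_4\approx3.789$ |
| | 5 | 2.618 to 4 | $R_5\approx3.905$ |
| | $s\to\infty$ | $4-o(1)$ to 4 | $R_s=4-\Theta(2^{-s})$ |
| Randomized, $L\to\infty$ | $s$ | $\frac{L+1}{L+1/s}$ to $1+\frac1L$ | $1+\frac{1-1/s}{L}+O(L^{-3/2})$ |

**Table 1: Optimal competitive ratios for one server.** The earlier lower bounds 2.618 and $(L+1)/(L+1/s)$ are read off the proofs of Theorems 5 and 10 of [9].

### Our results

For $\rho>1$, let $\nu=\nu_s(\rho)$ be the unique positive number for which the sequence

$$q_1=\nu,\qquad q_{k+1}=q_k+\frac{\nu+(\rho-1)q_k}{1-q_k}\tag{1}$$

has $q_k<1$ for $k<s-1$ and $q_{s-1}=1$. Our main result is that the optimal deterministic competitive ratio for one server, $s\ge 2$ sites and lookahead one is exactly

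$$R_s=\min_{\rho>1}\ \frac{\rho^3}{(\rho-1)\,(\rho+\nu_s(\rho))}.\tag{2}$$

Since $\nu_2=1$, we get $R_2=3\sqrt3/2$, which closes the two-site gap of [9].

Both directions come from one identity. We weight the values of the work function by their ranks. The weights are chosen so that there is always a next column of benefits that makes all the algorithm's moves equally bad. The adversary presents this column, while slowly increasing $\rho$. The algorithm uses the same column as a vector of thresholds for moving.

These thresholds depend on the past, and are lowest for the site that the server left longest ago. By contrast, the discounting algorithm of [9] has ratio at least 4 on three sites, whatever its discount factor. The improvement also relies on the structure of the farm: with lookahead one, general benefit task systems have deterministic ratio 4 already with four states.

For randomized algorithms we allow any lookahead. We reduce the coefficient of $1/L$ from 1 to $1-1/s$ in every benefit task system with at most $s$ states per time step. This matches, to first order, the lower bound given by the instance of [9]. We do not determine the deterministic ratio for $L\ge2$ or for several servers.

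### Related work

The constant 4 is familiar from preemptive online scheduling [2, 10], and also arises in multistage maximization with lookahead one [1]. Dürr, Jeż and Nguyen [8], building on Chan et al. [6], proved a lower bound of $3\sqrt3/2$ for scheduling jobs of equal length. Their instances correspond to two sites that carry benefit in alternate steps, and for $s=2$ our adversary follows the same pattern. Thus for $s=2$ the new part of our result is the algorithm. For $s\ge3$, both bounds are new as far as we know.

Work functions go back to metrical task systems [3]. In cost minimization, the dependence on the number of states per step is the subject of layered graph traversal; see [4, 7]. Our randomized algorithm refines the resetting algorithm of [9]. Its analysis applies the minimax theorem and answers a distribution by sampling from it, a device also used in online learning [5].

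**Organization.** Section 2 defines the problems, and Section 3 constructs the potential function. Section 4 gives the deterministic algorithm and Section 5 the matching lower bound. Section 6 treats special cases, and Section 7 randomized algorithms.

## 2. THE PROBLEMS

**The one-server farm problem.** There are $s\ge2$ sites. An instance is a sequence of *columns* $x_1,x_2,\ldots\in\mathbb R_{\ge0}^s$, finitely many of them nonzero. An allocation is a sequence of sites $a_0,a_1,\ldots$. At time $t\ge1$ it earns $x_t(a_t)$ if $a_t=a_{t-1}$, and nothing otherwise. With lookahead $L$, the site $a_t$ is chosen knowing $x_1,\dots,x_{t+L}$.

This is the problem of [9] with one server and $x_t(i)=b_{i,t}\min\{d_{i,t},1\}$, with time shifted so that the first, unproductive allocation is $a_0$. Leaving the server unallocated never helps, so we exclude it.

Write $ON$ and $OPT$ for the online and the optimal total benefit. An algorithm is $c$-competitive if $OPT\le c\cdot ON$ on every instance. For a randomized algorithm, the instance is fixed in advance and $ON$ is replaced by its expectation.

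**The benefit task system problem.** There is a set of states for each time, with a single state at time 0. *Step* $t$ assigns a nonnegative benefit to every transition from a state at time $t-1$ to a state at time $t$. The state at time $t$ is chosen knowing steps $1,\dots,t+L$. We pad every instance with steps of benefit zero. The one-server farm problem is a special case with at most $s$ states per time.

**Positions.** Consider the farm problem with $L=1$, and fix a target ratio $c$. Let $w_t(i)$ be the largest benefit, through time $t$, of an allocation with $a_t=i$. Then $w_0=0$ and

$$w_{t+1}(i)=\max\Big\{w_t(i)+x_{t+1}(i),\ \max_j w_t(j)\Big\}.$$

Just before column $t+1$ is revealed, the *position* of the algorithm consists of:

- its site $a=a_{t-1}$;
- its *pending benefit* $x=x_t(a)$;
- the *deficits* $u(i)=w_t(i)-c\cdot ON_{<t}$, where $ON_{<t}$ is its benefit before time $t$.

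Let $U=\max_i u(i)$. When the column $y=x_{t+1}$ arrives, put

$$\tilde u(i)=\max\{U,\ u(i)+y(i)\}.\tag{3}$$

If the algorithm moves to a site $i\ne a$, its new pending benefit is $y(i)$ and its deficits are $\tilde u$. If it stays, its new pending benefit is $y(a)$ and its deficits are $\tilde u-cx$.

Call a position *lost* if $U>cx$. From a lost position the adversary obtains $OPT>c\cdot ON$ by making all further columns zero. Conversely, an algorithm that never reaches a lost position is $c$-competitive, since after the last nonzero column we have $x=0$ and hence $U\le0$.

## 3. A RANK-WEIGHTED POTENTIAL

In this section we define the weights and prove the identity behind both bounds. Throughout Sections 3 to 6 we write $n=s-1$.

**Lemma 1.** *The number $\nu_s(\rho)$ exists, is unique, lies in $(0,1]$, and is continuous in $\rho$.*

**Proof.** We construct numbers $1=\eta_1>\eta_2>\cdots>0$ with two properties. For $\nu\ge0$, the terms $q_1,\dots,q_k$ of (1) are all below 1 exactly when $\nu<\eta_k$. Also, $q_k$ increases continuously from 0 to 1 on $[0,\eta_k]$.

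This is clear for $k=1$. Given $\eta_k$, formula (1) shows that $q_{k+1}$ increases strictly and continuously from 0 to $\infty$ on $[0,\eta_k)$. Let $\eta_{k+1}$ be the point where it equals 1. Then $\nu_s=\eta_n$.

For continuity, take $\nu'<\eta_{k+1}<\nu''<\eta_k$. At both points $q_1,\dots,q_k<1$, and $q_{k+1}(\nu')<1<q_{k+1}(\nu'')$. These strict inequalities survive a small change of $\rho$, so $\eta_{k+1}$ stays between $\nu'$ and $\nu''$. ∎

Fix $\rho>1$, take $\nu=\nu_s(\rho)$ in (1), and define

$$m=\frac{\nu}{\rho},\qquad M_0=\frac{1+m}{\rho},\qquad M_j=\frac{q_{n+1-j}}{\rho}\quad(1\le j\le n),\qquad M_{n+1}=0.$$

Thus $M_1=1/\rho$ and $M_n=m$. The *weights* $\mu_j=M_j-M_{j+1}$, for $0\le j\le n$, are positive and continuous in $\rho$, and their sum is $M_0$. Substituting $q_k=\rho M_{j+1}$ and $q_{k+1}=\rho M_j$ in (1) gives

$$M_j-m=\rho\,(1+\mu_j)\,M_{j+1}\qquad(1\le j<n).\tag{4}$$

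Put $\beta=\rho/(\rho-1)$ and

$$R=R(\rho)=\frac{\beta}{M_0}=\frac{\rho^2}{(\rho-1)(1+m)}.$$

This is the function minimized in (2). It satisfies

$$\rho/R=(\rho-1)M_0=1+m-M_0.\tag{5}$$

**Lemma 2.** *The minimum in (2) is attained, $R_s<4$, and every minimizer satisfies $M_0\le1$. Moreover $R_2=3\sqrt3/2$.*

**Proof.** Since $m\le1/\rho$, we have $R(\rho)\ge\rho^3/(\rho^2-1)$. So the continuous function $R$ tends to infinity at both ends of $(1,\infty)$, and it attains its minimum. Also $R(2)=4/(1+m)<4$.

If $s=2$, then $R(\rho)=\rho^3/(\rho^2-1)$. Its unique minimizer is $\sqrt3$, where $R=3\sqrt3/2$ and $M_0=1/\sqrt3+1/3<1$.

If $s\ge3$, then $q_2\le1$ gives $\nu<\rho\nu\le(1-\nu)^2$, so $\nu<0.39$. Suppose that $M_0>1$. Then $\rho(\rho-1)<\nu<0.39$, so $\rho<1.3$. As $\rho^2/(\rho-1)$ decreases on $(1,2)$, we get $R(\rho)>1.69/(0.3\cdot1.39)>4$. Hence $\rho$ is not a minimizer. ∎

A *profile* is a vector $P=(p_0,p_1,\dots,p_n)$ with $p_0\ge p_1\ge\dots\ge p_n\ge0$. The entry $p_0$ stands for the largest deficit, and $p_1,\dots,p_n$ for the deficits of the sites not holding the server. With $g_j=p_j-p_{j+1}$, the *potential* is the linear function

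$$\Phi(P)=\sum_{j=0}^n\mu_jp_j=M_0p_0-\sum_{j=0}^{n-1}M_{j+1}g_j.\tag{6}$$

Define *targets* $z_j$ and *thresholds* $\theta_j$, for $1\le j\le n$, by

$$z_1=R\,\Phi(P),\qquad z_{j+1}=z_j-\frac{g_j}{1+\mu_j},\qquad \theta_j=z_j-p_j.\tag{7}$$

Finally let

$$Q_j=(z_1;\ z_1,\dots,z_{j-1},z_{j+1},\dots,z_n,\ p_0),$$

where the semicolon sets off coordinate 0. All these quantities are linear in $P$.

To interpret them, suppose that the next column offers $\theta_j$ at the site of rank $j$ and nothing at the server's site. This raises the deficit of rank $j$ to $z_j$. The vector $Q_j$ then describes the deficits after a move to that site. The next lemma says that for every such move, the new potential equals the new pending benefit.

**Lemma 3.** *For every profile $P$ and every $1\le j\le n$, we have $\Phi(Q_j)=\theta_j$.*

**Proof.** Write $h_j=z_j-z_{j+1}=g_j/(1+\mu_j)$. By (4),

$$\begin{aligned}\Phi(Q_1)&=\mu_0z_1+\sum_{i=1}^{n-1}\mu_iz_{i+1}+mp_0\\&=(M_0-m)z_1-\sum_{j=1}^{n-1}(M_j-m)h_j+mp_0\\&=(M_0-m)z_1-\rho\sum_{j=1}^{n-1}M_{j+1}g_j+mp_0.\end{aligned}$$

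Since $\rho M_0=1+m$ and $\rho M_1=1$, equation (6) gives

$$\rho\,\Phi(P)=mp_0+p_1-\rho\sum_{j=1}^{n-1}M_{j+1}g_j.$$

Combining these with $\Phi(P)=z_1/R$ and (5), we obtain

$$\Phi(Q_1)=(M_0-m+\rho/R)\,z_1-p_1=z_1-p_1=\theta_1.$$

For $j<n$, the vectors $Q_j$ and $Q_{j+1}$ differ only in coordinate $j$, where they have $z_{j+1}$ and $z_j$ respectively. Hence

$$\Phi(Q_{j+1})-\Phi(Q_j)=\mu_jh_j=g_j-h_j=\theta_{j+1}-\theta_j,$$

and the lemma follows by induction on $j$. ∎

**Lemma 4.** *Every profile satisfies $\beta p_n\le z_n\le\dots\le z_1\le\beta p_0$. If $P\ne0$, then all its thresholds are positive.*

**Proof.** The targets are nonincreasing by (7), and $z_1\le RM_0p_0=\beta p_0$. By (6) and (7),

$$z_n=\beta p_0-RM_1g_0-\sum_{j=1}^{n-1}\Big(RM_{j+1}+\frac1{1+\mu_j}\Big)g_j.$$

We have $RM_1\le\beta$. For $j\ge1$, equation (4) gives $M_{j+1}\le M_0/\rho$, so $RM_{j+1}+1\le\beta/\rho+1=\beta$. Therefore $z_n\ge\beta(p_0-\sum_{j=0}^{n-1} g_j)=\beta p_n$.

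If $P\neq0$, then $Q_j$ is nonnegative and its last entry $p_0$ is positive. So $\theta_j=\Phi(Q_j)>0$. ∎

## 4. AN OPTIMAL DETERMINISTIC ALGORITHM

In this section we give an $R_s$-competitive algorithm for lookahead one. Fix a minimizer $\rho$ in (2), so that $R=R_s$ and $M_0\le1$.

The algorithm keeps a profile $P$ and a list $i_1,\dots,i_n$ of the sites other than its current site $a$. When it moves from $a$ to $i_j$, it deletes $i_j$ from the list and appends $a$. To *restart with value $v$* is to set $P=(v/M_0)(1,\dots,1)$.

The algorithm begins at a site maximizing $x_1$, with the list in any order, and restarts with that maximum. Suppose now that its pending benefit is $x$ and the next column is $y$. Write $y_0=y(a)$ and $y_j=y(i_j)$. Let

$$E=(1,\,1-M_0,\dots,1-M_0),\qquad P^+=P+y_0E.$$

Since $0<M_0\le1$, the vector $P^+$ is a profile and $P^+\ge P$. Let $z_j^+$, $\theta_j^+$ and $Q_j^+$ be the quantities associated with $P^+$. The algorithm acts according to the first case that applies.

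**Case 1:** $P^+=0$. Go to a site maximizing $y$, and restart with that maximum.

**Case 2:** $y_j\le\theta_j^+$ for all $1\le j\le n$. Stay, and restart with value $y_0$.

**Case 3:** Otherwise, choose $k\in\{1,\dots,n\}$ maximizing $\lambda=y_k/\theta_k^+$. Move to $i_k$ and set $P=\lambda Q_k^+$.

The denominators in Case 3 are positive by Lemma 4. Given the weights, a time step takes $O(s)$ arithmetic operations.

**Theorem 5.** *This algorithm is $R_s$-competitive for one server, $s$ sites and lookahead one.*

**Proof.** Define the deficits with $c=R$. We show that in every position, $P$ is a profile satisfying:

(a) $\Phi(P)=x$ and $p_0\le\beta p_n$;

(b) $U\le p_0$, and $u(i_j)\le p_j$ for $1\le j\le n$.

By Lemma 4 these imply

$$U\le p_0\le z_n\le z_1=Rx.\tag{8}$$

So no position is lost, which proves the theorem.

Since $M_0\le1$, a restart with value $v$ establishes (a) and (b) whenever the new pending benefit is $v$ and all new deficits are at most $v$. This covers the initial position. It also covers Case 1: there $P=0$, so $x=0$ and $U\le0$, and $\tilde u(i)\le\max y$ for every site $i$.

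For the other cases, (6) gives $\Phi(E)=M_0-M_1M_0=M_0/\beta=1/R$. So all targets of $E$ equal 1, and by linearity $z_j^+=z_j+y_0$. Together with (8) and Lemma 4, this gives

$$p_0^+\le z_n^+\le\dots\le z_1^+=Rx+y_0\le\beta p_0^+.\tag{9}$$

By (3) and (b),

$$\tilde u(a)\le p_0^+,\qquad \tilde u(i_j)\le\max\{p_0^+,\ p_j^++y_j\}.\tag{10}$$

In Case 2 we have $p_j^++y_j\le z_j^+$. By (9) and (10), every entry of $\tilde u$ is then at most $Rx+y_0$. Staying subtracts $Rx$, so the new deficits are at most $y_0$, and the restart establishes (a) and (b).

In Case 3 we have $\lambda>1$. For every $j$,

$$p_j^++y_j\le\lambda(p_j^++\theta_j^+)=\lambda z_j^+.$$

By (9) and (10), it follows that $\tilde u(i_j)\le\lambda z_j^+$ and $\tilde u(a)\le\lambda p_0^+$, and that all these values are at most $\lambda z_1^+$. This is (b) for the new list and the vector $\lambda Q_k^+$. By (9), this vector is a profile whose first entry is at most $\beta$ times its last. By Lemma 3, its potential is $\lambda\theta_k^+=y_k$, the new pending benefit. This is (a). ∎

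## 5. A MATCHING LOWER BOUND

In this section we show that no deterministic algorithm does better. The parameter $\rho$ now varies, so we write $\Phi_\rho$ and $\mu_j(\rho)$.

The *profile of a position* with nonnegative deficits has $p_0=U$, followed by the deficits of the $n$ sites not holding the server, in nonincreasing order.

**Lemma 6.** *Let $c>0$ and $\rho>1$. Consider a position with nonnegative deficits, profile $P$ and pending benefit $x$, such that $R(\rho)\Phi_\rho(P)>cx$. Then there is a column with the following properties.*

1. *Staying leads to a lost position.*
2. *Every move leads to a position with nonnegative deficits, whose profile $P'$ and pending benefit $x'$ satisfy $\Phi_\rho(P')\ge x'>0$.*

**Proof.** Let $i_j$ be the site with deficit $p_j$, for $1\le j\le n$. Put $y(a)=0$ and $y(i_j)=\theta_j$. Since $P\ne0$, these thresholds are positive by Lemma 4. By (3),

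$$\tilde u(a)=p_0,\qquad\tilde u(i_j)=\max\{p_0,z_j\}.$$

If the algorithm stays, its pending benefit becomes 0, while its largest deficit is at least $z_1-cx>0$. This position is lost.

If it moves to $i_j$, then $x'=\theta_j>0$. The profile $P'$ is obtained from $Q_j$ by raising every entry below $p_0$ to $p_0$. The weights are positive, so Lemma 3 gives $\Phi_\rho(P')\ge\Phi_\rho(Q_j)=x'$. ∎

Repeating this with a fixed $\rho$ keeps the algorithm moving, but does not yet give a finite instance. To finish the game, the adversary spends the slack between $c$ and $R_s$ on increasing $\rho$.

**Theorem 7.** *No deterministic algorithm for one server, $s$ sites and lookahead one is $c$-competitive for any $c<R_s$. Hence the optimal ratio is exactly $R_s$.*

**Proof.** We may assume $c>0$, and $c<4$ by Lemma 2. The weights are positive and continuous on $[5/4,5]$. So there are points $5/4=\rho_0<\rho_1<\dots<\rho_N=5$ such that

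$$\mu_j(\rho_{k+1})>\frac{c}{R_s}\,\mu_j(\rho_k)\qquad(0\le j\le n,\ 0\le k<N).\tag{11}$$

The first column is all ones. Wherever the algorithm starts, $P=(1,\dots,1)$ and $x=1$. Thus

$$R(\rho_0)\Phi_{\rho_0}(P)=\frac{\rho_0}{\rho_0-1}=5>cx.$$

In round $k=0,1,\dots,N$ the adversary applies Lemma 6 with $\rho=\rho_k$. If the algorithm stays, it has reached a lost position. Otherwise its new position has $\Phi_{\rho_k}(P)\ge x>0$. For $k<N$, inequality (11) and $R(\rho_{k+1})\ge R_s$ give

$$R(\rho_{k+1})\,\Phi_{\rho_{k+1}}(P)>c\,\Phi_{\rho_k}(P)\ge cx.$$

So the lemma applies in the next round.

Suppose that the algorithm moves in every round. At $\rho=5$ the weights sum to $M_0\le(1+1/5)/5=6/25$. After round $N$ we therefore have

$$0<x\le\Phi_5(P)\le\tfrac{6}{25}\,U.$$

Hence $U>4x>cx$, and this position is lost as well. ∎

The adversary's strategy is a finite tree, and $OPT-c\cdot ON$ is positive at each leaf. Scaling all columns makes this difference as large as we like. The lower bound therefore also holds when the definition of competitiveness allows an additive constant.

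## 6. SPECIAL CASES

In this section we estimate $R_s$ for large $s$, and give two settings with few states in which the ratio 4 cannot be improved. The lookahead is one throughout.

### 6.1 Many sites

**Theorem 8.** $R_s=4-\Theta(2^{-s})$.

**Proof.** By (1), $q_{k+1}\ge\rho q_k$. Since $q_n=1$, we get $q_k\le\rho^{k-n}$ and $m\le\rho^{-n}$.

For the upper bound, take $\rho=2$. For $k<n$ we have $q_k\le1/2$, and so

$$q_{k+1}+\nu=(q_k+\nu)\Big(1+\frac1{1-q_k}\Big)\le2(1+q_k)(q_k+\nu).$$

As $\sum_{k<n}q_k\le1$, it follows that $1\le q_n+\nu\le e\,2^n\nu$. Thus $m\ge2^{-s}/e$, and

$$R_s\le\frac4{1+m}\le4-2m\le4-\frac2e\,2^{-s}.$$

For the lower bound, let $\rho$ be a minimizer. Then

$$4+\frac{(\rho-2)^2}{\rho-1}=\frac{\rho^2}{\rho-1}=R_s(1+m)<4+4m.\tag{12}$$

Hence $(\rho-2)^2<4(\rho-1)\rho^{-n}\le4/n$, by Bernoulli's inequality. For $n\ge16$ this places $\rho$ in $[3/2,5/2]$, and the same estimate then gives $(\rho-2)^2\le6(2/3)^n$. Consequently $m\le\rho^{-n}=O(2^{-n})$. By (12), $R_s\ge4/(1+m)\ge4-4m$. ∎

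### 6.2 A fixed discount factor

The discounting algorithm of [9] with factor $\alpha>1$ values staying at $x+y(a)/\alpha$, and a move to site $i$ at $y(i)/\alpha$. It takes the option of largest value.

**Theorem 9.** *With one server and three sites, the discounting algorithm has ratio at least 4 for every $\alpha>1$.*

**Proof.** Take $r>\alpha$ and $0<\epsilon<1$. For $1\le t\le T$, column $t$ offers $r^t$ at site 1 if $t$ is odd, and at site 2 if $t$ is even. It also offers $(1-\epsilon)r^t$ at site 3. Column $T+1$ offers $(1-\epsilon)\alpha r^T$ at site 3. All other entries are zero.

The algorithm alternates between sites 1 and 2 without earning anything, and then stays at time $T$. So $ON=r^T$. Remaining at site 3 earns $(1-\epsilon)(\alpha r^T+\sum_{t\le T}r^t)$. Letting $T\to\infty$, $r\to\alpha$ and $\epsilon\to0$ gives the ratio $\alpha+\alpha/(\alpha-1)\ge4$. ∎

### 6.3 Benefit task systems with four states

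The next proof uses the classical recurrence behind the scheduling bounds of [2, 10]. Our addition is a system that realizes it with four states.

**Theorem 10.** *The optimal deterministic ratio for benefit task systems with four states per time and lookahead one is 4.*

**Proof.** Theorem 3 of [9] gives a 4-competitive algorithm for all benefit task systems with lookahead one. For the lower bound, let the states be the pairs $(g,h)\in\{0,1\}^2$. By prefixing a step of benefit zero, we may let the state at time 0 be chosen freely.

Step $t$ has a value $F_t$ and a bit $e_t$. The transition $(g,h)\to(g',h')$ earns $F_t$ if $g=e_t$ and $g'=h$, and nothing otherwise. The path that is at $(e_{t+1},e_{t+2})$ at each time $t$ earns every $F_t$.

The algorithm fixes its state $(g,h)$ for time $t-1$ before step $t+1$ is revealed. The adversary takes $e_1=0$ and sets $e_{t+1}=1-h$. An algorithm that earns a positive amount in step $t$ then earns nothing in step $t+1$.

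Fix $1<c<4$, and let $S_0=0$, $S_1=1$ and $S_{t+1}=c(S_t-S_{t-1})$. The characteristic roots are not real, so the sequence changes sign. Let $T\ge1$ be the least index with $S_{T+1}\le S_T$. The adversary uses $F_t=S_t-S_{t-1}>0$ for $t\le T$, followed by zeros. If the algorithm first earns a positive amount in step $t$, all values after step $t+1$ are replaced by zero.

In that event $ON=F_t$ and $OPT\ge S_{t+1}=cF_t$, including when $t=T$. If the event never occurs, then $ON=0<OPT$. ∎

## 7. RANDOMIZED ONLINE ALGORITHMS

In this section we determine the randomized ratio to first order in $1/L$. The resetting algorithm of [9] follows optimal paths and writes off one step whenever it changes paths. We choose the end state of each path at random, so that the next path may happen to extend it. We also choose the time of the change at random within a short block.

**Theorem 11.** *Let $s\ge2$, $L\ge1$, and let $\ell$ be an integer with $1\le\ell\le(L+1)/2$. For benefit task systems with at most $s$ states per time and lookahead $L$, there is a randomized algorithm with*

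$$\mathbb E[ON]\ge\Big(1-\Big(1-\frac1s\Big)\frac{\ell+1}{\ell\,(L-\ell+1)}\Big)OPT.$$

*No randomized algorithm has ratio below $(L+1)/(L+1/s)$, even for one server and $s$ sites. For both problems the optimal ratio is therefore $1+(1-1/s)/L+O(L^{-3/2})$ as $L\to\infty$, uniformly in $s$.*

**Proof.** Let $w_t(i)$ be the largest benefit of a path ending in state $i$ at time $t$. Let $W_t=\max_iw_t(i)$ and $W_{-1}=0$. Benefits are nonnegative, so

$$W_{t-1}\le w_t(i)\le W_t.\tag{13}$$

For each state at each time $t\ge 1$, fix an optimal predecessor, using only steps $1,\dots,t$. These choices define an optimal path $\pi(t,i)$ to state $i$ at time $t$. Every prefix of such a path is again such a path.

*A game for one block.* For $T\ge\ell$, consider the block of steps $T-\ell+1,\dots,T$. For a state $i$ at time $T$, let $f_i(t)$ be the benefit of $\pi(T,i)$ through time $t$. One player picks a state $j$ at time $T$ and a step $t$ in the block. The other picks a state $i$ at time $T$. The first player pays $f_i(t)-f_j(t-1)$ if $i\ne j$, and nothing if $i=j$.

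Against a distribution $\sigma$ on $i$, the first player can draw $j$ from $\sigma$ and draw $t$ uniformly, independently. By symmetry in $i$ and $j$, the expected payment is

$$\frac1\ell\sum_t\sum_{i\ne j}\sigma_i\sigma_j\big(f_i(t)-f_j(t-1)\big)=\frac1\ell\sum_i\sigma_i(1-\sigma_i)\big(f_i(T)-f_i(T-\ell)\big).$$

By (13) and $\sum_i\sigma_i^2\ge1/s$, this is at most

$$V_T=\Big(1-\frac1s\Big)\frac{W_T-W_{T-\ell-1}}{\ell}.$$

The minimax theorem gives a distribution on pairs $(j,t)$ whose expected payment is at most $V_T$ for every $i$. It can be computed from steps $1,\dots,T$ by linear programming.

*The algorithm.* Let $D=L-\ell+1$. Choose $T_1$ uniformly from $\{\ell,\dots,L\}$, and put $T_{k+1}=T_k+D$. The blocks ending at these times are disjoint, since $D\ge\ell$. For the block ending at $T_k$, draw $(j_k,t_k)$ from the distribution above, using fresh randomness. With $t_0=0$, the algorithm occupies the state of $\pi(T_k,j_k)$ at each time $t$ with $t_{k-1}\le t<t_k$.

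This can be done online. We have $T_1\le L$, and for $k\ge2$ the steps known at time $t_{k-1}$ extend at least to $T_{k-1}-\ell+1+L=T_k$.

*The analysis.* Let $a_t$ be the algorithm's state at time $t$. Define its *loss* in step $t$ as $w_t(a_t)-w_{t-1}(a_{t-1})$ minus its benefit in that step. By (13), $w_t(a_t)=OPT$ for all large $t$. So the losses sum to $OPT-ON$.

A step along one of the paths $\pi$ has loss zero, so only the steps $t_k$ matter. Let $i$ be the state of $\pi(T_{k+1},j_{k+1})$ at time $T_k$. In step $t_k$ the algorithm passes from $\pi(T_k,j_k)$ to $\pi(T_k,i)$. Its loss is zero if $i=j_k$, and at most $f_i(t_k)-f_{j_k}(t_k-1)$ otherwise. Given $T_1$, the state $i$ is independent of $(j_k,t_k)$. The expected loss in this block is therefore at most $V_{T_k}$.

Each $T\ge\ell$ ends a block with probability $1/D$. Each increment of $W$ occurs in at most $\ell+1$ of the differences $W_T-W_{T-\ell-1}$. Hence

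$$OPT-\mathbb E[ON]\le\frac1D\sum_{T\ge\ell}V_T\le\Big(1-\frac1s\Big)\frac{\ell+1}{\ell D}\,OPT.$$

*The lower bound.* We use the instance from Theorem 10 of [9], with $s$ sites. It has $L$ columns of ones, followed by a column with a single 1 at a uniformly random site. Then $OPT=L+1$. An allocation earns more than $L$ only if $a_0$ is that site. Since $a_0$ is chosen before the last column is seen, $\mathbb E[ON]\le L+1/s$.

Finally, take $\ell=\lfloor\sqrt L\rfloor$. Then $(\ell+1)/(\ell D)=1/L+O(L^{-3/2})$, so both bounds on the ratio are $1+(1-1/s)/L+O(L^{-3/2})$. ∎
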